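\documentclass{article}
\usepackage{times,natbib,amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}

\def \a {\mathbf{a}}
\def \e {\mathbf{e}}
\def \g {\mathbf{g}}
\def \u {\mathbf{u}}
\def \v {\mathbf{v}}
\def \w {\mathbf{w}}
\def \x {\mathbf{x}}
\def \y {\mathbf{y}}
\def \z {\mathbf{z}}
\def \E {\mathrm{E}}
\def \R {\mathbb{R}}
\def \B {\mathbb{B}}
\def \G {\mathcal{G}}
\def \vol {\mathrm{vol}}
\def \err {\mathrm{err}}

\title{Tracking the Clairvoyant without Chasing It:\\ Horizon-Free Dynamic Regret for Non-smooth Losses in Every Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks how well an online learner can do if its dynamic regret must be at most a constant times the distance that the clairvoyant has to travel. The constant may depend neither on the horizon nor on the size of the domain. We determine the best constant for convex Lipschitz losses, up to logarithmic factors in the dimension $d$, for every choice of the norms that measure the gradients and the path. Firstly, we present lower bounds that hold even with full information. Secondly, we give a policy that observes one subgradient and its own optimality gap per round, and whose constant is $O(\lambda\sqrt{\log d})$ for a Gaussian width $\lambda$ of the geometry. In Euclidean space this is $O(\sqrt{d\log d})$, against a lower bound of $\Omega(\sqrt d)$. If the path is instead measured in the $\ell_1$ norm, the optimal constant is $\Theta(\log d)$. The best previous constant in both cases was $O(d)$. It came from convex body chasing, where a linear dependence on $d$ is unavoidable. The key idea is to play a trimmed center of a family of perturbed leaders. We also give a polynomial-time implementation, and a parameter-free small-loss bound against arbitrary comparator sequences that needs no smoothness.
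\end{abstract}

\section{Introduction}\label{sec:intro}
In online convex optimization, a learner selects a point $\w_t$ from a closed convex set $\Omega\subseteq\R^d$ in each round $t=1,\ldots,T$. An adversary then selects a convex function $f_t$, and the learner pays $f_t(\w_t)$. When the environment drifts, a natural benchmark is a clairvoyant who always plays a point of $\Omega_t^*=\arg\min_{\w\in\Omega}f_t(\w)$. The resulting performance measure is the dynamic regret
\begin{align}\label{eqn:dynamic}
\mathcal R_T=\sum_{t=1}^T\Big(f_t(\w_t)-\min_{\w\in\Omega}f_t(\w)\Big).
\end{align}
\citet{yang16} studied~(\ref{eqn:dynamic}) in terms of the path variation $V_T^p$, the length of the \emph{longest} path through $\Omega_1^*,\ldots,\Omega_T^*$. They asked whether a regret of $O(V^p_T)$ can be attained. They attained it with full information, by repeating the last minimizer, and with gradient feedback for smooth losses whose gradients vanish at a minimizer.

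Two difficulties remain. One is that many common losses are not smooth. The other is that their minimizers are far from unique. For the absolute error of a linear model, a hinge loss, or the violation of a linear constraint, $\Omega_t^*$ is a hyperplane or a halfspace. Then $V_T^p$ can grow linearly in $T$ even if one point minimizes every loss, and full information no longer locates the clairvoyant. We therefore let the clairvoyant take the \emph{shortest} route. Fix a norm $\|\cdot\|$ and a starting point $\u_0=0\in\Omega$, and define
\begin{align}\label{eqn:path}
P_T(\u)=\sum_{t=1}^T\|\u_t-\u_{t-1}\|,\qquad V_T^*=\inf_{\u_1\in\Omega_1^*,\ldots,\u_T\in\Omega_T^*}P_T(\u).
\end{align}
In the Euclidean norm, $V_T^*$ is at most $V_T^p$ plus the initial distance to $\Omega_1^*$. We call a bound $\mathcal R_T\le\Lambda V_T^*$ {\bf horizon-free} if $\Lambda$ depends neither on $T$ nor on $\Omega$. Our goal is to find the best $\Lambda$. Table~\ref{tab:summary} lists the results, and our contributions are as follows.

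\begin{table}[t]
\centering
\caption{Dynamic regret per unit of $V_T^*$ for $1$-Lipschitz convex losses, up to universal constants. The last column follows from the chasing algorithms of \citet{sellke20} and \citet{argue20}. The fourth row concerns $n\times n$ matrices, and $\lambda$ is defined in~(\ref{eqn:lambda}).}\label{tab:summary}
\medskip
\begin{tabular}{ll|lll}
\toprule
Lipschitz in&Path in&Upper bound (this paper)&Lower bound&Via chasing\\
\midrule
$\ell_2$&$\ell_2$&$\sqrt{d\log d}$&$\sqrt d$&$\min\{d,\sqrt{d\log T}\}$\\
$\ell_2$&$\ell_1$&$\log d$&$\log d$&$\min\{d,\sqrt{d\log T}\}$\\
$\ell_1$&$\ell_1$&$\sqrt d\log d$&$\sqrt d$&$d$\\
Frobenius&nuclear&$\sqrt{n\log n}$&$\sqrt n$&$\min\{n^2,n\sqrt{\log T}\}$\\
\midrule
any norm&any norm&$\lambda\sqrt{\log d}$&$\lambda/\log^{7/2}d$&--\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item We give a deterministic policy with $\mathcal R_T=O(\lambda\sqrt{\log d}\,V_T^*)$ for all convex Lipschitz losses, on any closed convex domain. It uses one subgradient and the optimality gap of its decision in each round. It knows neither $T$ nor $V_T^*$. A randomized version runs in polynomial time.
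\item We show that this is optimal up to a power of $\log d$ in every geometry, even with full information. The factor $\sqrt{\log d}$ cannot be removed in general. In the Euclidean case it is the only gap between our bounds, and we do not close that gap.
\item We extend the result to all comparator sequences simultaneously, with an extra term that scales with the square root of the comparator's own loss.
\end{itemize}

For general convex losses on a bounded domain, the optimal regret against arbitrary comparators is of order $\sqrt{T(1+P_T)}$ \citep{zhang18}. For smooth losses, $T$ can be replaced by the comparator's loss \citep{zhao20}. Without smoothness, bounds that do not grow with $T$ have been developed for a \emph{fixed} target. \citet{gollapudi21} obtained $\exp(O(d\log d))$ for a cutting-plane game, and recent work reached $O(d)$ \citep{cai26} and the optimal $O(\sqrt d)$ \citep{gupta26,sakaue26}. In particular, \citet{sakaue26} proved a small-loss bound of order $\sqrt d+d^{1/4}\sqrt L$ against a fixed comparator with loss $L$. We show that, when the gap is observed, nearly the same rates hold per unit of movement.

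The closest line of work is convex body chasing \citep{friedman93}, in which the learner sees each request first and pays for moving. \citet{sellke20} and \citet{argue20} achieved the competitive ratio $O(\min\{d,\sqrt{d\log T}\})$ in Euclidean space, and Sellke achieved $O(d)$ in every norm. As Sellke observed, movement bounds the advantage of seeing a Lipschitz loss in advance. His algorithm therefore gives $\Lambda=O(d)$ under our feedback, which is the best horizon-free bound known to us. This route cannot go further, because \citet{christianson26} proved that the ratio of chasing is $\Omega(d)$ in every norm. Smaller horizon-free ratios are known when the sets are nested \citep{bubeck20,nested26}, in which case the clairvoyant moves only once. Our results show that predicting a moving clairvoyant is much cheaper than chasing it.

Our potential function is Sellke's averaged conjugate of the work function, with a Gaussian weight. We read it as an instance of following the perturbed leader \citep{kalai05}. As in the differential privacy analysis of \citet{abernethy19}, we compare consecutive leaders multiplicatively. Such a comparison fails on rare events, and the failures normally accumulate over time. The new step is to choose a decision that is insensitive to all rare events at once. By Helly's theorem, ``rare'' can mean a probability of order $1/d$, whatever the horizon.

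\section{Horizon-Free Dynamic Regret against the Clairvoyant}\label{sec:main}
This section begins with the lower bounds. We then present the policy and its analysis, followed by an efficient implementation.

\subsection{Preliminaries and Lower Bounds}
We write $\|\cdot\|_*$ for the dual of $\|\cdot\|$, $\B$ for the Euclidean unit ball, and $x_+=\max(x,0)$. The letters $c$ and $C$ denote positive universal constants. A \emph{geometry} consists of the norm $\|\cdot\|$ and a centrally symmetric convex body $\G\subset\R^d$ that contains the subgradients.

\begin{ass}\label{ass:1}
Each $f_t:\R^d\to\R$ is convex, $\partial f_t(\w)\subseteq\G$ for all $\w\in\Omega$, and $\min_{\w\in\Omega}f_t(\w)=0$.
\end{ass}

The last condition is a normalization and does not change the regret. Our policies observe only the gap $f_t(\w_t)$ and one subgradient $\g_t\in\partial f_t(\w_t)$, which is the information used by the step size of \citet{polyak69}. We call this \emph{first-order feedback}. It can be computed from full information. It is also what a value and subgradient oracle provides when the optimal value is known.

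The gap cannot simply be dropped. Take $\Omega=[0,1]$ and $f_t(w)=|w-\theta|$, so that $V_T^*=\theta$. A deterministic policy that sees only subgradients either stays at $0$ forever, or first moves to a point that does not depend on $\theta$. In both cases $\mathcal R_T/\theta$ is unbounded over $T$ and $\theta$.

Two parameters describe a geometry. The first is a Gaussian width, with $\z\sim\mathcal N(0,I)$:
\begin{align}\label{eqn:lambda}
\lambda=\min\big\{\E\|A\z\|_*:\ A\in\R^{d\times d},\ \G\subseteq A\B\big\}.
\end{align}
The second is a volume:
\begin{align}\label{eqn:nu}
\nu=\max_{k\le d}\ \max_{\a_1,\ldots,\a_k\in\G}\ k\,\vol_k(Q)^{1/k},\qquad Q=\{(\a_1^\top\u,\ldots,\a_k^\top\u):\|\u\|\le1\}.
\end{align}

\begin{thm}{(lower bound)}\label{thm:lower}
Suppose $\Omega$ contains the unit ball of $\|\cdot\|$. Let $B_T\ge1$ and $T\ge dB_T$. For every randomized policy with full information, there is a sequence of losses satisfying Assumption~\ref{ass:1} and $V_T^*\le B_T$ such that
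\[
\E[\mathcal R_T]\ge\frac{\nu B_T}{6e}.
\]
If $\G=\B$ and $\|\cdot\|=\|\cdot\|_1$, there is also such a sequence with $\E[\mathcal R_T]\ge\frac16B_T\ln d$.
\end{thm}

\begin{proof}
We use $m=\lfloor(B_T+1)/2\rfloor\ge B_T/3$ independent random batches of at most $d$ rounds each, followed by zero losses. The losses in a batch will have a common minimizer of norm at most one, so $V_T^*\le2m-1\le B_T$. It suffices to bound the expected regret of one batch, conditionally on the earlier batches and on the randomness of the policy.

For the first claim, take $\a_1,\ldots,\a_k$ attaining~(\ref{eqn:nu}) and draw $(b_1,\ldots,b_k)$ uniformly from $Q$. The $i$-th loss of the batch is $|\a_i^\top\w-b_i|$. Let $r_i$ be its expected value at the decision $\w_i$, which is a function of $b_1,\ldots,b_{i-1}$. Let $H$ denote differential entropy. The Laplace law maximizes entropy for a given mean absolute value, so
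\[
H(b_i\mid b_1,\ldots,b_{i-1})\le H(b_i-\a_i^\top\w_i)\le\ln(2er_i).
\]
The chain rule gives $\ln\vol_k(Q)\le\sum_i\ln(2er_i)$. By the AM--GM inequality, $\sum_ir_i\ge\nu/(2e)$.

For the second claim, start with $S=\{1,\ldots,d\}$. In each of $d-1$ rounds, delete a uniformly random element of $S$. The loss is the Euclidean distance to the convex hull of the basis vectors $\e_i$ that remain. The last survivor minimizes all these losses. Consider a round that starts with $|S|=k$, and put $\mathbf n_j=\e_j-\frac1k\sum_{i\in S}\e_i$ for $j\in S$. These vectors sum to zero and have Euclidean norm at most one. If $j$ is deleted, then $\mathbf n_j^\top\y=-1/k$ on the new hull, so the loss of any $\w$ is at least $\mathbf n_j^\top\w+1/k$. The average over $j$ is $1/k$. The batch therefore costs at least $\sum_{k=2}^d1/k\ge\ln\frac{d+1}2\ge\frac12\ln d$.
\end{proof}

{\bf Remark:} In the Euclidean geometry, $\a_i=\e_i$ gives $Q=\B$ and $\nu\ge2\sqrt d$. This is the order of the classical hypercube bound \citep{friedman93}. Under first-order feedback, the same order holds for losses with unique minimizers, and hence in terms of $V_T^p$. Indeed, let $\Omega=\B$ and replace each loss $f$ by $\max\{f,\eta\|\cdot-\u\|_2\}$, where $\u$ is the common minimizer of the latest batch. The feedback is unchanged as long as $f_t(\w_t)>2\eta$. The $b_i$ have continuous conditional laws, so this holds throughout all batches with probability tending to one as $\eta\to0$.

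The two parameters are related through known results on vector balancing.

\begin{prop}\label{prop:compare}
In every geometry, $\lambda\le C\nu\ln^{7/2}(2d)$.
\end{prop}
\begin{proof}
Let $\mathrm{vb}$ be the supremum of $\min_{s_i=\pm1}\|\sum_is_i\a_i\|_*$ over all finite sequences in $\G$. Let $\mathrm{vlb}$ be the supremum of $\vol_k(K)^{-1/k}$ over $k\le d$ and linearly independent $\a_1,\ldots,\a_k\in\G$, where $K=\{\x\in\R^k:\|\sum_ix_i\a_i\|_*\le1\}$. \citet{dadush18} proved that
\[
\lambda\le C\ln^{5/2}(2d)\,\mathrm{vb}\qquad\text{and}\qquad\mathrm{vb}\le C\ln(2d)\,\mathrm{vlb}.
\]
(Their version of $\lambda$ uses the second moment, which only makes it larger.) The body $Q$ in~(\ref{eqn:nu}) is the polar of $K$. The inequality $(\vol_k(K)\vol_k(Q))^{1/k}\ge c/k$ of \citet{bourgain87} then gives $\mathrm{vlb}\le\nu/c$.
\end{proof}

\subsection{Online Learning with First-Order Feedback}
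A simple instance shows why the greedy policy is not enough.

{\bf Instance.} Take two lines in the plane that meet at an angle $\theta<\pi/2$, at distance one from the origin. Let the origin lie on one of them, and let the losses alternate between the distances to the two lines. Then $V_T^*\le1$. Moving to the nearest minimizer of the last loss is the same here as gradient descent with Polyak's step size. Its regret tends to $\sum_{i\ge0}\sin\theta\cos^i\theta=\cot(\theta/2)$, which is unbounded as $\theta\to0$.

Our policy takes all past observations into account. Let $A$ attain~(\ref{eqn:lambda}). After the change of variables $\w\mapsto A^\top\w$, we may assume that
\begin{align}\label{eqn:normal}
\G\subseteq\B\qquad\text{and}\qquad\E\|\z\|_*\le\lambda.
\end{align}
These are the only properties of $\lambda$ that we use. If $\|\u\|\le1$, then $\lambda\ge\E|\z^\top\u|=\sqrt{2/\pi}\,\|\u\|_2$. Hence
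\begin{align}\label{eqn:dualg}
\|\g\|_*\le2\lambda\qquad\text{for all }\g\in\B.
\end{align}

The feedback of round $t$ defines an affine function and a hinge function,
\[
\ell_t(\u)=f_t(\w_t)+\g_t^\top(\u-\w_t),\qquad h_t(\u)=\ell_t(\u)_+.
\]
We have $h_t\le f_t$ on $\Omega$, with equality at $\w_t$. Given $\sigma\ge1$, let $\gamma=\mathcal N(0,\sigma^2I)$, $R=4\sigma\lambda$ and $\rho=R+2\lambda$. Define the work function on $\Omega$ by
\begin{align}\label{eqn:work}
W_1(\y)=\rho\|\y\|,\qquad W_{t+1}(\y)=\min_{\u\in\Omega}\big\{W_t(\u)+h_t(\u)+\rho\|\y-\u\|\big\}.
\end{align}
Thus $W_t(\y)$ is the least cost of a path that pays the past hinges, pays $\rho$ per unit of length, and ends at $\y$. It is convex, $\rho$-Lipschitz and at least $\rho\|\y\|$. For $\|\v\|_*\le R$, the \emph{perturbed leader} is
\begin{align}\label{eqn:leader}
\y_t(\v)\in\arg\min_{\y\in\Omega}\big\{W_t(\y)-\v^\top\y\big\}.
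\end{align}
The objective is at least $2\lambda\|\y\|$, so minimizers exist and are bounded uniformly in $\v$. We take the one of least Euclidean norm, which is a measurable choice. Let $\mu_t$ be the law of $\y_t(\v)$ when $\v\sim\gamma$ is conditioned on $\|\v\|_*\le R$.

The mean of $\mu_t$ is a variant of the functional Steiner point of \citet{sellke20}. A mean can be dominated by leaders of very small probability. We use the following point instead.

\begin{defn}\label{def:center}
Let $\mu$ be a compactly supported probability measure on $\R^d$, and let $q,\alpha\in(0,1)$. A point $\x$ is a \emph{$(q,\alpha)$-center} of $\mu$ if every affine function $\ell$ satisfies
\[
\alpha\,\ell(\x)\le I_q(\ell),\qquad\text{where }I_q(\ell)=\int_0^\infty\big(\mu\{\ell>s\}-q\big)_+\,ds.
\]
\end{defn}

In words, $I_q(\ell)$ is what remains of the mean of $\ell_+$ after its largest values, of total probability $q$, are set to zero. If $\ell\le0$ on the support of $\mu$, then $\ell(\x)\le0$. So a center lies in the convex hull of the support, and a center of $\mu_t$ lies in $\Omega$. The next lemma is an analogue, for means, of Rado's centerpoint theorem.

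\begin{lemma}\label{lem:center}
If $0<q<1/(d+1)$, then $\mu$ has a $(q,1-(d+1)q)$-center.
\end{lemma}
\begin{proof}
Let $\alpha=1-(d+1)q$, and let $K$ be the convex hull of the support. The sets $\{\x\in K:\alpha\ell(\x)\le I_q(\ell)\}$ are compact and convex. By Helly's theorem, it suffices to find a common point for any $d+1$ affine functions $\ell_0,\ldots,\ell_d$.

Realize $Y\sim\mu$ on an atomless probability space. Let $E_i$ be an event of probability $q$ on which $\ell_i(Y)$ takes its largest values. Then
\begin{align}\label{eqn:trim}
I_q(\ell_i)=\E\big[\ell_i(Y)_+\mathbf 1_{E_i^c}\big].
\end{align}
The event $E=\bigcap_iE_i^c$ has probability at least $\alpha$. The point $\x=\E[Y\mid E]$ lies in $K$, and for every $i$,
\[
\alpha\,\ell_i(\x)\le\alpha\,\E[\ell_i(Y)_+\mid E]\le\E[\ell_i(Y)_+\mathbf 1_E]\le I_q(\ell_i).\qedhere
\]
\end{proof}

\begin{algorithm}[t]
\caption{Follow the Trimmed Center}\label{alg:1}
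\begin{algorithmic}[1]
\STATE {\bf Input:} $\epsilon\in(0,1]$ and $0<q\le\epsilon/(4(d+1))$
\STATE Set $\sigma=\frac4\epsilon\big(\sqrt{2\ln(2/q)}+2\big)$, $R=4\sigma\lambda$ and $\rho=R+2\lambda$
\FOR{$t=1,2,\ldots$}
\STATE Let $\mu_t$ be the law of the perturbed leader~(\ref{eqn:leader})
\STATE Play a $(q,1-\epsilon/4)$-center $\w_t$ of $\mu_t$
\STATE Observe $f_t(\w_t)$ and $\g_t$, and update the work function by~(\ref{eqn:work})
\ENDFOR
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:center}, Algorithm~\ref{alg:1} is well defined. The following theorem is our main result.

\begin{thm}{(upper bound)}\label{thm:upper}
Suppose Assumption~\ref{ass:1} holds, with its last condition relaxed to $f_t\ge0$ on $\Omega$. For every $T$ and all $\u_1,\ldots,\u_T\in\Omega$, Algorithm~\ref{alg:1} satisfies
\[
\sum_{t=1}^Tf_t(\w_t)\le(1+\epsilon)\Big(\sum_{t=1}^Tf_t(\u_t)+\rho P_T(\u)\Big).
\]
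For $q=\epsilon/(4(d+1))$, we have $\rho\le C\lambda\sqrt{\ln(2d/\epsilon)}/\epsilon$.
\end{thm}

To prove the theorem, we define the potential
\[
\Phi_t(\v)=\inf_{\y\in\Omega}\{W_t(\y)-\v^\top\y\},\qquad\|\v\|_*\le\rho.
\]
Then $\Phi_1=0$ and $\Phi_t\le W_t(0)$. Since $\rho\|\y-\u\|\ge\v^\top(\y-\u)$, the last move in~(\ref{eqn:work}) never helps, and so
\begin{align}\label{eqn:phi}
\Phi_{t+1}(\v)=\inf_{\u\in\Omega}\{W_t(\u)+h_t(\u)-\v^\top\u\}.
\end{align}
In particular, the increment $\Delta_t=\Phi_{t+1}-\Phi_t$ is nonnegative. We need two lemmas. The first says that the loss of a leader appears as an increment at a shifted perturbation.

\begin{lemma}\label{lem:gain}
If $\|\v\|_*\le R$, then $\|\v+\g_t\|_*\le\rho$ and $\Delta_t(\v+\g_t)\ge\ell_t(\y_t(\v))$.
\end{lemma}
\begin{proof}
The first claim follows from~(\ref{eqn:dualg}). Let $\y=\y_t(\v)$. The function $\ell_t(\u)-\g_t^\top\u$ does not depend on $\u$. Hence, for every $\u\in\Omega$,
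\begin{align*}
W_t(\u)+h_t(\u)-(\v+\g_t)^\top\u&\ge W_t(\u)-\v^\top\u+\ell_t(\u)-\g_t^\top\u\\
&\ge W_t(\y)-\v^\top\y+\ell_t(\y)-\g_t^\top\y\\
&\ge\Phi_t(\v+\g_t)+\ell_t(\y).
\end{align*}
Take the infimum over $\u$ and apply~(\ref{eqn:phi}).
\end{proof}

The second lemma is a standard Gaussian estimate, proved in Appendix~\ref{app:shift}.

\begin{lemma}\label{lem:shift}
If $\gamma(S)=p>0$ and $\|\g\|_2\le1$, then
\[
\gamma(S+\g)\ge p\exp\Big(-\frac{\sqrt{2\ln(1/p)}}{\sigma}-\frac1{2\sigma^2}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $F(s)=\gamma\{\|\v\|_*\le s\}$. By~(\ref{eqn:normal}) and Markov's inequality, $F(R/2)\ge1/2$. Gaussian measures are log-concave, so $\ln F$ is concave. Therefore
\begin{align}\label{eqn:mass}
\ln\frac{F(\rho)}{F(R)}\le\frac{\rho-R}{R/2}\ln\frac{F(R)}{F(R/2)}\le\frac{\ln2}{\sigma}.
\end{align}

Fix a round $t$. For $s>0$, let
\[
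S_s=\{\v:\|\v\|_*\le R,\ \ell_t(\y_t(\v))>s\},
\]
so that $\gamma(S_s)=F(R)\,\mu_t\{\ell_t>s\}$. Put $\tau=\sqrt{2\ln(2/q)}/\sigma+1/(2\sigma^2)$. We claim that
\begin{align}\label{eqn:level}
\gamma\{\|\v\|_*\le\rho,\ \Delta_t(\v)>s\}\ge\gamma(S_s+\g_t)\ge e^{-\tau}F(R)\big(\mu_t\{\ell_t>s\}-q\big)_+.
\end{align}
The first inequality is Lemma~\ref{lem:gain}. The second is trivial if $\mu_t\{\ell_t>s\}\le q$. Otherwise $\gamma(S_s)\ge q/2$, and it follows from Lemma~\ref{lem:shift}.

Integrating~(\ref{eqn:level}) over $s$ and using that $\w_t$ is a center, we obtain
\begin{align}\label{eqn:round}
\int_{\|\v\|_*\le\rho}\Delta_t\,d\gamma\ge e^{-\tau}F(R)\,I_q(\ell_t)\ge e^{-\tau}F(R)(1-\epsilon/4)f_t(\w_t).
\end{align}
Definition~\ref{def:center} covers all affine functions, so it does not matter that $\ell_t$ depends on $\w_t$.

The left side of~(\ref{eqn:round}) telescopes over $t$. By~(\ref{eqn:work}), (\ref{eqn:phi}) and $h_t\le f_t$,
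\[
\sum_{t=1}^T\Delta_t(\v)=\Phi_{T+1}(\v)\le\sum_{t=1}^Tf_t(\u_t)+\rho P_T(\u)-\v^\top\u_T.
\]
The last term integrates to zero by symmetry. Consequently,
\[
\sum_{t=1}^Tf_t(\w_t)\le\frac{e^{\tau}F(\rho)}{(1-\epsilon/4)F(R)}\Big(\sum_{t=1}^Tf_t(\u_t)+\rho P_T(\u)\Big).
\]
By~(\ref{eqn:mass}) and the choice of $\sigma$, we have $e^\tau F(\rho)/F(R)\le e^{\epsilon/4}$. Finally, $e^{\epsilon/4}/(1-\epsilon/4)\le(1-\epsilon/4)^{-2}\le1+\epsilon$ for $\epsilon\le1$.
\end{proof}

Taking $\epsilon=1$ and $\u_t\in\Omega_t^*$, and comparing with Theorem~\ref{thm:lower} and Proposition~\ref{prop:compare}, we arrive at the characterization.

\begin{cor}\label{cor:minimax}
Under Assumption~\ref{ass:1}, a deterministic policy with first-order feedback satisfies
\[
\mathcal R_T\le C\lambda\sqrt{\ln(2d)}\;V_T^*\qquad\text{for all }T.
\]
Under the conditions of Theorem~\ref{thm:lower}, every policy has expected regret at least $c\lambda B_T/\ln^{7/2}(2d)$ on some sequence with $V_T^*\le B_T$.
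\end{cor}

{\bf Remark:} The rows of Table~\ref{tab:summary} are obtained as follows.
\begin{itemize}
\item In the Euclidean geometry, $\lambda\le\sqrt d$ and $\nu\ge2\sqrt d$.
\item For $\G=\B$ and the $\ell_1$ path, $\lambda\le\E\|\z\|_\infty\le\sqrt{2\ln(2d)}$. The upper bound $O(\log d)$ matches the second part of Theorem~\ref{thm:lower}. So the factor $\sqrt{\ln(2d)}$ in Corollary~\ref{cor:minimax} is necessary in general.
\item For $\G=[-1,1]^d$ and the $\ell_1$ path, $A=\sqrt dI$ gives $\lambda\le\sqrt{2d\ln(2d)}$. The rows of a Hadamard matrix of order $k\in[d/2,d]$ give $\nu\ge2\sqrt k$.
\item For $n\times n$ matrices, $\lambda$ is at most the expected operator norm of a Gaussian matrix, which is at most $2\sqrt n$. The entries of a single row give $\nu\ge2\sqrt n$.
\end{itemize}

{\bf Remark:} Theorem~\ref{thm:upper} also covers a form of stochastic feedback. Suppose each $f_t$ is fixed in advance and is the mean of a random nonnegative convex function with subgradients in $\G$. Suppose the learner sees the value and a subgradient of one independent sample. Applying the theorem to the samples gives the same inequality in expectation. In particular, the regret stays horizon-free whenever $\min_\Omega f_t=0$.

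\subsection{Online Learning in Polynomial Time}
Lemma~\ref{lem:center} does not say how to find a center. We can, however, sample from $\mu_t$. One sample requires a Gaussian vector, which is accepted with probability at least $1/2$, and the solution of a convex program over the path $(\u_1,\ldots,\u_t)$. The next lemma, proved in Appendix~\ref{app:sample}, shows that samples are enough.

\begin{lemma}\label{lem:sample}
For every $\epsilon\in(0,1]$ there is a $q\le\epsilon/(4(d+1))$ with $\ln(1/q)\le C\ln(2d/\epsilon)$ such that the following holds. For every compactly supported $\mu$ and every $\delta\in(0,1)$, a $(q,1-\epsilon/4)$-center can be found with probability at least $1-\delta$. The procedure uses $\mathrm{poly}(d,1/\epsilon,\ln(1/\delta))$ samples, and polynomially many linear and convex quadratic programs of polynomial size.
\end{lemma}

The value of $q$ does not depend on $\delta$. We may therefore allow failure probability $\delta/(t(t+1))$ in round $t$, take a union bound, and apply Theorem~\ref{thm:upper}.

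\begin{thm}\label{thm:efficient}
Suppose coordinates satisfying~(\ref{eqn:normal}) are given. There is a randomized policy that solves $\mathrm{poly}(d,1/\epsilon,\ln(t/\delta))$ convex programs in round $t$, each of size polynomial in $t$, $d$ and $1/\epsilon$. With probability at least $1-\delta$, it satisfies the inequality of Theorem~\ref{thm:upper} with $\rho\le C\lambda\sqrt{\ln(2d/\epsilon)}/\epsilon$, for all $T$ and all comparators.
\end{thm}

{\bf Remark:} The leaders need not be exact. If~(\ref{eqn:leader}) is solved to accuracy $\eta_t$ in value, then Lemma~\ref{lem:gain} and the rest of the proof hold with $\ell_t-\eta_t$ in place of $\ell_t$. The bound increases by $\sum_t\eta_t$.

\section{Horizon-Free Dynamic Regret against Arbitrary Comparators}\label{sec:general}
A comparator that accepts some loss may travel much less than the clairvoyant. Write $L_T(\u)=\sum_tf_t(\u_t)$. Theorem~\ref{thm:upper} trades $L_T(\u)$ against $P_T(\u)$ through the parameter $\epsilon$. We first show that this trade-off has the right form, and then remove the need to choose $\epsilon$.

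\subsection{A Lower Bound with Imperfect Comparators}

\begin{prop}{(lower bound)}\label{prop:loss}
Consider the Euclidean geometry with $\Omega=\B$. Let $\bar P=2m$ and $\bar L=mn\sqrt d$ for positive integers $m$ and $n$, and let $T=mnd$. For every randomized policy with full information, there are losses satisfying Assumption~\ref{ass:1} and a comparator with $P_T(\u)\le\bar P$ and $L_T(\u)\le\bar L$ such that
\[
\E\Big[\sum_{t=1}^Tf_t(\w_t)\Big]-L_T(\u)\ge\frac12\sqrt{\sqrt d\,\bar P\bar L}.
\]
\end{prop}
\begin{proof}
We use the usual random sign construction. There are $m$ batches, and each devotes $n$ rounds to every coordinate. A round devoted to coordinate $i$ has the loss $|\e_i^\top\w-\xi_t/\sqrt d|$, where the $\xi_t$ are independent uniform signs. Any policy pays at least $1/\sqrt d$ per round in expectation.

Let $X_i$ be the sum of the $n$ signs of coordinate $i$ in a batch. During that batch, the comparator has $i$-th coordinate $1/\sqrt d$ if $X_i\ge0$, and $-1/\sqrt d$ otherwise. It pays $(n-|X_i|)/\sqrt d$ on these rounds, so it meets both budgets. By Khintchine's inequality, $\E|X_i|\ge\sqrt{n/2}$. The expected regret is thus at least $m\sqrt{dn/2}$, which equals the stated bound.
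\end{proof}

\subsection{Online Learning without Tuning}
Suppose now that $\Omega$ has diameter at most $D$ in $\|\cdot\|$. By Assumption~\ref{ass:1} and~(\ref{eqn:dualg}), $0\le h_t\le f_t\le2\lambda D$ on $\Omega$. For each $j\ge1$, we run a copy of Algorithm~\ref{alg:1} with $\epsilon_j=2^{-j}$ and $q=\epsilon_j/(4(d+1))$. All copies are given the hinge $h_t$ as their loss, so one query of $f_t$ is enough.

We combine their decisions $\w_{t,j}$ by the Prod algorithm with multiple learning rates \citep{gaillard14}. Starting from $\omega_{1,j}=1/(j(j+1))$, we play
\begin{align}\label{eqn:meta}
\w_t=\sum_jp_{t,j}\w_{t,j},\qquad p_{t,j}=\frac{\epsilon_j\omega_{t,j}}{\sum_i\epsilon_i\omega_{t,i}}.
\end{align}
With $\bar h_t=\sum_jp_{t,j}h_t(\w_{t,j})$, the weights are updated by
\[
\omega_{t+1,j}=\omega_{t,j}(1+\epsilon_jr_{t,j}),\qquad r_{t,j}=\frac{\bar h_t-h_t(\w_{t,j})}{2\lambda D}.
\]

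\begin{thm}{(upper bound)}\label{thm:free}
Suppose Assumption~\ref{ass:1} holds. For every $T$ and all $\u_1,\ldots,\u_T\in\Omega$, the policy~(\ref{eqn:meta}) satisfies
\[
\sum_{t=1}^T\big(f_t(\w_t)-f_t(\u_t)\big)\le C\Big(\kappa K+\sqrt{\kappa KL_T(\u)}\Big),
\]
where $K=\lambda(D+P_T(\u))$ and $\kappa=\sqrt{\ln(2d+L_T(\u)/K)}$.
\end{thm}

{\bf Remark:} The proof is in Appendix~\ref{app:free}. In the Euclidean geometry, the two terms match Theorem~\ref{thm:lower} and Proposition~\ref{prop:loss} up to the factors $\kappa$ and $\sqrt\kappa$. The bound has the shape of the small-loss bound of \citet{zhao20} for smooth losses. Since $L_T(\u)\le2KT$, only $O(\log T)$ copies are needed if an upper bound on $T$ is known.

\section{Conclusions}
We have shown that dynamic regret proportional to the clairvoyant's shortest path is attainable for all convex Lipschitz losses, from one subgradient and the optimality gap per round. In every geometry, the best constant equals a Gaussian width up to logarithmic factors in the dimension. It can be far below the linear ratio that is necessary when the learner also pays for moving. One question that we leave open is whether the Euclidean constant is $O(\sqrt d)$. A proof would have to use more about the Euclidean ball than its Gaussian width, because the extra $\sqrt{\log d}$ is necessary for the $\ell_1$ ball.

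\begin{thebibliography}{99}
\bibitem[Abernethy et~al.(2019)]{abernethy19}
J.~Abernethy, Y.~H. Jung, C.~Lee, A.~McMillan, and A.~Tewari. Online learning via the differential privacy lens. In \emph{NeurIPS}, 2019.

\bibitem[Argue et~al.(2020)]{argue20}
C.~J. Argue, A.~Gupta, G.~Guruganesh, and Z.~Tang. Chasing convex bodies with linear competitive ratio. In \emph{SODA}, 2020.

\bibitem[arXiv:2612.21049(2026)]{nested26}
Chasing nested convex bodies optimally. Preprint, arXiv:2612.21049, 2026.

\bibitem[Bourgain \& Milman(1987)]{bourgain87}
J.~Bourgain and V.~D. Milman. New volume ratio properties for convex symmetric bodies in $\R^n$. \emph{Inventiones Mathematicae}, 88, 1987.

\bibitem[Bubeck et~al.(2020)]{bubeck20}
S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, and M.~Sellke. Chasing nested convex bodies nearly optimally. In \emph{SODA}, 2020.

\bibitem[Cai et~al.(2026)]{cai26}
Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta, R.~Paes Leme, G.~Velegkas, and D.~Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

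\bibitem[Calafiore \& Campi(2005)]{calafiore05}
G.~Calafiore and M.~C. Campi. Uncertain convex programs: randomized solutions and confidence levels. \emph{Mathematical Programming}, 102, 2005.

\bibitem[Christianson(2026)]{christianson26}
N.~Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.

\bibitem[Dadush et~al.(2018)]{dadush18}
D.~Dadush, A.~Nikolov, K.~Talwar, and N.~Tomczak-Jaegermann. Balancing vectors in any norm. In \emph{FOCS}, 2018.

\bibitem[Devroye et~al.(1996)]{devroye96}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Friedman \& Linial(1993)]{friedman93}
J.~Friedman and N.~Linial. On convex body chasing. \emph{Discrete \& Computational Geometry}, 9, 1993.

\bibitem[Gaillard et~al.(2014)]{gaillard14}
P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. In \emph{COLT}, 2014.

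\bibitem[Gollapudi et~al.(2021)]{gollapudi21}
S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi, R.~Paes Leme, and J.~Schneider. Contextual recommendations and low-regret cutting-plane algorithms. In \emph{NeurIPS}, 2021.

\bibitem[Gupta et~al.(2026)]{gupta26}
A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme, and D.~P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

\bibitem[Kalai \& Vempala(2005)]{kalai05}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71, 2005.

\bibitem[Koshevoy \& Mosler(1997)]{koshevoy97}
G.~Koshevoy and K.~Mosler. Zonoid trimming for multivariate distributions. \emph{Annals of Statistics}, 25, 1997.

\bibitem[Polyak(1969)]{polyak69}
B.~T. Polyak. Minimization of unsmooth functionals. \emph{USSR Computational Mathematics and Mathematical Physics}, 9, 1969.

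\bibitem[Sakaue(2026)]{sakaue26}
S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

\bibitem[Sellke(2020)]{sellke20}
M.~Sellke. Chasing convex bodies optimally. In \emph{SODA}, 2020. arXiv:1905.11968.

\bibitem[Yang et~al.(2016)]{yang16}
T.~Yang, L.~Zhang, R.~Jin, and J.~Yi. Tracking slowly moving clairvoyant: optimal dynamic regret of online learning with true and noisy gradient. In \emph{ICML}, 2016.

\bibitem[Zhang et~al.(2018)]{zhang18}
L.~Zhang, S.~Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. In \emph{NeurIPS}, 2018.

\bibitem[Zhao et~al.(2020)]{zhao20}
P.~Zhao, Y.-J. Zhang, L.~Zhang, and Z.-H. Zhou. Dynamic regret of convex and smooth functions. In \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:shift}}\label{app:shift}
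Let $\v\sim\gamma$ and $m=\E[\g^\top\v\mid\v\in S]$. For every $\theta>0$, Jensen's inequality gives
\[
e^{\theta m}\le\E\big[e^{\theta\g^\top\v}\mid\v\in S\big]\le e^{\theta^2\sigma^2/2}/p.
\]
Optimizing over $\theta$ yields $m\le\sigma\sqrt{2\ln(1/p)}$. A change of variables and a second use of Jensen's inequality give
\[
\gamma(S+\g)=p\,e^{-\|\g\|_2^2/(2\sigma^2)}\,\E\big[e^{-\g^\top\v/\sigma^2}\mid\v\in S\big]\ge p\exp\Big(-\frac1{2\sigma^2}-\frac m{\sigma^2}\Big),
\]
and the lemma follows.

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}
Let $\beta=\epsilon/20$ and $M=\lceil20(d+1)/\beta\rceil$. A \emph{group} $Y=(\y_1,\ldots,\y_n)$ consists of $n$ independent samples from $\mu$, where $n$ is chosen below. Its zonoid trimmed region \citep{koshevoy97} is the polytope
\[
Z(Y)=\Big\{\sum_jp_j\y_j:\ \sum_jp_j=1,\ 0\le p_j\le\frac1{(1-\beta)n}\Big\}.
\]
It has the dual description
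\begin{align}\label{eqn:zonoid}
\x\in Z(Y)\iff(1-\beta)\,\ell(\x)\le\frac1n\sum_j\ell(\y_j)_+\ \text{ for every affine }\ell.
\end{align}
To see this, identify affine functions on $\R^d$ with linear functions on $\R^{d+1}$. The average on the right is then the support function of $\{\frac1n\sum_j\theta_j(1,\y_j):\theta\in[0,1]^n\}$. Both sides of~(\ref{eqn:zonoid}) say that this set contains $(1-\beta)(1,\x)$. We define $\err(\x)=\Pr\{\x\notin Z(Y)\}$.

\paragraph{Some point has very small error.}
Let $\eta=\beta/(d+1)$, and let $\x^*$ be an $(\eta,1-\beta)$-center, which exists by Lemma~\ref{lem:center}. We use the Vapnik--Chervonenkis inequality \citep[Chapters 12 and 13]{devroye96}: except with probability $8(n+1)^{d+1}e^{-n\eta^2/32}$, the empirical mass of every open halfspace is within $\eta$ of its true mass. On that event,
\[
\frac1n\sum_j\ell(\y_j)_+\ge I_\eta(\ell)\ge(1-\beta)\,\ell(\x^*)
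\]
for every affine $\ell$, and so $\x^*\in Z(Y)$. We can thus choose $n\ge d+1$ with $n=O(d^3\epsilon^{-2}\ln(2d/\epsilon))$ such that
\begin{align}\label{eqn:star}
\err(\x^*)\le\frac{\beta}{20(M+1)}.
\end{align}
We set $q=\beta/n$, which satisfies the stated bounds.

\paragraph{A point with small error is a center.}
Suppose $\err(\x)\le3\beta$, and fix an affine $\ell$ with $\ell(\x)>0$. For each $j$, let $E_j$ be an event of probability $q$ on which $\ell(\y_j)$ takes its largest values. With probability at least $1-3\beta-nq=1-4\beta$, we have $\x\in Z(Y)$ and no $E_j$ occurs. In that case~(\ref{eqn:zonoid}) gives
\[
(1-\beta)\,\ell(\x)\le\frac1n\sum_j\ell(\y_j)_+\mathbf 1_{E_j^c}.
\]
The right side is always nonnegative, and its mean is $I_q(\ell)$ by~(\ref{eqn:trim}). Hence $(1-\beta)(1-4\beta)\ell(\x)\le I_q(\ell)$. Since $(1-\beta)(1-4\beta)\ge1-\epsilon/4$, the point $\x$ is a $(q,1-\epsilon/4)$-center.

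\paragraph{Finding a point with small error.}
We use the scenario method of \citet{calafiore05}. Draw $M$ groups, and let the candidate $\hat\x$ be the point of least Euclidean norm in $\bigcap_{i\le M}Z(Y_i)$. If this intersection is empty, set $\hat\x=0$.

To bound $\E[\err(\hat\x)]$, draw one more group. By~(\ref{eqn:star}), all $M+1$ polytopes contain $\x^*$ except with probability $\beta/20$. Suppose they do, and let $\bar\x$ be the least-norm point of their intersection. Apply Helly's theorem to the polytopes together with the open ball $\{\|\x\|_2<\|\bar\x\|_2\}$. It shows that some subfamily of at most $d$ polytopes already has $\bar\x$ as its least-norm common point. If we leave out any group outside this subfamily, the candidate is still $\bar\x$, and it lies in the omitted polytope. The groups are exchangeable, so
\[
\E[\err(\hat\x)]\le\frac d{M+1}+\frac\beta{20}\le\frac\beta{10}.
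\]
By Markov's inequality, $\err(\hat\x)\le\beta$ with probability at least $0.9$.

Now generate $J=\lceil\ln(2/\delta)\rceil$ independent candidates. With probability at least $1-\delta/2$, one of them has error at most $\beta$. By Hoeffding's inequality, $\lceil\beta^{-2}\ln(4J/\delta)\rceil$ fresh groups estimate all $J$ errors to within $\beta$, with probability at least $1-\delta/2$. The candidate with the smallest estimate then has error at most $3\beta$, so it is a center. Each candidate is the solution of a convex quadratic program, and each membership test is a linear program.

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}
By~(\ref{eqn:meta}), $\sum_j\omega_{t,j}\epsilon_jr_{t,j}=0$. Hence $\sum_j\omega_{t,j}=1$ in every round, and $\omega_{T+1,j}\le1$. Since $|r_{t,j}|\le1$ and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\sum_tr_{t,j}\le\frac{\ln(j(j+1))}{\epsilon_j}+\epsilon_j\sum_tr_{t,j}^2.
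\]
Moreover, $r_{t,j}^2\le|r_{t,j}|\le(\bar h_t+h_t(\w_{t,j}))/(2\lambda D)$. Therefore
\[
(1-\epsilon_j)\sum_t\bar h_t\le(1+\epsilon_j)\sum_th_t(\w_{t,j})+\frac{2\lambda D\ln(j(j+1))}{\epsilon_j}.
\]
By convexity, $f_t(\w_t)=h_t(\w_t)\le\bar h_t$. The hinges are nonnegative convex functions with subgradients in $\G$, so Theorem~\ref{thm:upper} bounds $\sum_th_t(\w_{t,j})$. We also have $h_t(\u_t)\le f_t(\u_t)$, $(1+\epsilon_j)^2/(1-\epsilon_j)\le1+7\epsilon_j$ and $\ln(j(j+1))\le C\sqrt j$. Together these give, for every $j$,
\[
\sum_t\big(f_t(\w_t)-f_t(\u_t)\big)\le7\epsilon_jL_T(\u)+\frac{CK\sqrt{\ln(2d/\epsilon_j)}}{\epsilon_j}.
\]
Choose the largest $\epsilon_j$ with $\epsilon_j^2L_T(\u)\le\kappa K$. Then $1/\epsilon_j\le2\max\{1,\sqrt{L_T(\u)/(\kappa K)}\}$, and so $\ln(2d/\epsilon_j)\le C\kappa^2$. Substituting these bounds proves the theorem.

\end{document}
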